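# Online Contract Design With Unknown Technology and Unbounded Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *hidden-action principal-agent problem*, the best contract may pay a very large amount on a very rare outcome. Learning algorithms exclude such contracts by capping payments, and a cap is known to be necessary when the principal has no information about the agent. We show that it is *not* necessary in the model of Bollini, Castiglioni, and Marchesi (2026), where the principal knows $K$ candidate actions but not which of them are available. Under the non-degeneracy assumption already made in that model, we give a deterministic polynomial-time algorithm whose regret over $T$ rounds against the best *unbounded* contract is $\widetilde{\mathcal O}(KT^{2/3})$ with high probability. The bound does not depend on the size of the payments, on the outcome probabilities, or on the number of outcomes. We prove a lower bound of $\Omega((KT)^{2/3})$ for $4\le K\le\sqrt T$, so the dependence on $T$ is optimal. Without the non-degeneracy assumption, four candidate actions already force linear regret.

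## 1. Introduction

*Hidden-action principal-agent problems* (Grossman & Hart, 1983) describe how to pay for work that cannot be observed. An agent picks an action $a$, bears a cost $c_a$, and produces a random outcome $\omega\sim F_a$ worth $r_\omega$ to a principal. The principal sees only the outcome, so she influences the agent through a *contract* $p$, which promises a payment $p_\omega\ge0$ for each outcome. The cheapest incentives are placed on the outcomes most indicative of the desired action. If those outcomes are rare, the payments on them must be large, even though the expected payment is small.

A growing literature studies how to learn a good contract from repeated interaction. Its general-purpose algorithms restrict payments to an interval $[0,B]$, which can cost the principal a constant amount per round however large $B$ is (Chen et al., 2024). The restriction is accepted because, with no information about the agent, no number of rounds suffices to learn an approximately optimal unbounded contract (Bacchiocchi et al., 2024, Theorem 1).

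Bollini et al. (2026) recently proposed a model with more information. The principal knows a set $A$ of $K$ *candidate actions*, and the agent's *technology* is an unknown subset $A^\star\subseteq A$. With $d$ outcomes and payments in $[0,1]$, they obtain regret $\widetilde{\mathcal O}(K^{7/5}d^{4/5}T^{4/5})$. They describe the cap as unavoidable, citing the impossibility result above (their footnote 3). That result, however, concerns a principal who has no list of candidates.

This leads to the following question:

*"Can a principal who knows the candidate actions learn an optimal contract with no cap on payments, even if that contract pays on outcomes too rare ever to be observed?"*

### 1.1. Original Contributions

We show that she can. The only condition needed is that different pairs of candidates have different indifference hyperplanes, which Bollini et al. (2026, footnote 4) already assume.

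Our algorithm finds an $\epsilon$-optimal unbounded contract in $\widetilde{\mathcal O}(K^3/\epsilon^2)$ rounds. With high probability, every contract it tries has expected payment at most $18$, whatever its largest entry. This yields regret $\widetilde{\mathcal O}(KT^{2/3})$ (Theorem 6.1). The algorithm is deterministic, runs in polynomial time, and uses only the realized rewards as feedback.

Three lower bounds delimit this result.

- The regret is $\Omega(\min\{(KT)^{2/3},T\})$, even with three outcomes (Theorem 7.1). Thus, for fixed $K\ge4$ and a fixed small failure probability, the optimal regret is $\Theta(T^{2/3})$. With payments in $[0,1]$, regret $\mathcal O(2^K\sqrt T)$ is attainable (Bollini et al., 2026, Proposition 3.1), so removing the cap changes the exponent.
- If two indifference hyperplanes may coincide, the regret is linear (Theorem 7.2).
- The *expected* regret admits no sublinear bound in terms of $K$, $d$, and $T$ alone (Theorem 7.3). It is, however, $\widetilde{\mathcal O}(\mathrm{poly}(L)\,T^{2/3})$ on inputs of bit length $L$ (Corollary 6.2).

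### 1.2. Related Works

Online contract design was introduced by Ho et al. (2014). For bounded contracts and arbitrary agents, Zhu et al. (2023) show that the regret is $T^{1-\Theta(1/d)}$, and Ai et al. (2026) identify the exponent as $d/(d+1)$. Better rates are known with few actions (Bacchiocchi et al., 2024), under stochastic dominance and diminishing returns (Chen et al., 2024), and with known candidates (Bollini et al., 2026). A separate line of work considers agents whose private information is a single cost parameter (Bernasconi et al., 2025; Poiani et al., 2026).

For unbounded contracts, Dütting et al. (2025, Theorem 5.12) prove a second impossibility result, for learning from sampled agent types. Chen et al. (2024, Theorem 3.6) observe that a cap equal to the inverse of the smallest nonzero outcome probability loses nothing. Guarantees obtained in this way grow polynomially with that cap, and hence exponentially with the bit length of the instance.

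We use several earlier ideas. Identifying existing actions from the known hyperplane on which the response changes is the idea of the `FindPair` procedure of Bollini et al. (2026). Our separators are a one-dimensional form of the meta-actions used by them and by Bacchiocchi et al. (2024). Binary search for best-response boundaries goes back to Letchford et al. (2009). Proposing a contract that either works or reveals a new action appears in Chen et al. (2024), and mixing a contract with the reward vector is due to Dütting et al. (2021). The new ingredients are a way to bound payments that are never observed (Section 4.3) and a test that certifies a contract without estimating its payment (Section 5).

## 2. Preliminaries

### 2.1. Hidden-Action Principal-Agent Problems

There are $d$ outcomes with rewards $r\in[0,1]^d$, and a set $A$ of $K\ge2$ candidate actions. Each $a\in A$ has an outcome distribution $F_a$ and a cost $c_a\in[0,1]$, and no two candidates agree on both. We write $\mu_a:=\langle r,F_a\rangle$ for the *mean reward* of $a$ and $w_a:=\mu_a-c_a$ for its *welfare*. The actions in the technology $A^\star\subseteq A$ are called *existing*. As usual, one of them has cost zero.

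A contract is any vector $p\in\mathbb R^d_{\ge0}$. The utilities of the agent and the principal are
$$u^A(p,a):=\langle p,F_a\rangle-c_a,\qquad u^P(p,a):=\mu_a-\langle p,F_a\rangle=w_a-u^A(p,a).$$
For nonempty $S\subseteq A$, let $U_S(p):=\max_{a\in S}u^A(p,a)$, and let $U:=U_{A^\star}$. The function $U$ is nonnegative and nondecreasing in every payment.

A *best response* to $p$ is an existing action attaining $U(p)$. The agent plays a best response $a(p)$, breaking ties in favor of the principal and then by a fixed rule. We let $u^P(p):=u^P(p,a(p))$ and $\mathrm{OPT}:=\max_{p\ge0}u^P(p)\in[0,1]$. A contract is *$\epsilon$-optimal* if $u^P(p)\ge\mathrm{OPT}-\epsilon$.

### 2.2. Learning Without a Cap

The principal knows $r$ and all pairs $(F_a,c_a)$, but not $A^\star$. In round $t$ she chooses $p^t$ and observes a fresh sample from $F_{a(p^t)}$. Her *regret* is the random variable
$$R_T:=\sum_{t=1}^T\big(\mathrm{OPT}-u^P(p^t)\big).$$
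Each contract is charged its expected payment. The principal therefore gains nothing from promises on outcomes that happen not to occur.

### 2.3. Indifference Hyperplanes

For $F_a\ne F_{a'}$, let $H_{a,a'}:=\{p\in\mathbb R^d: u^A(p,a)=u^A(p,a')\}$.

**Assumption 2.1.** *The hyperplanes $H_{a,a'}$, over unordered pairs of candidates with $\mu_a\neq\mu_{a'}$, are pairwise distinct.*

Bollini et al. (2026) require this of all pairs. No quantitative separation is needed. For fixed distributions, each coincidence imposes a nontrivial linear equation on cost differences, so the assumption holds for almost all costs. It is in force in Sections 3–6.

The contracts $0$ and $r$ set the scale of the problem. Let $a_0:=a(0)$, $a_1:=a(r)$, and $D:=\mu_{a_1}-\mu_{a_0}$.

**Lemma 2.2.** *(i) It holds that $c_{a_0}=0$, $c_{a_1}\le D$, and $\mathrm{OPT}\le u^P(0)+D$. (ii) For every $\eta\in(0,1)$, some contract $p$ has a unique best response and satisfies $U(p)\le D+2\eta$ and $u^P(p)\ge\mathrm{OPT}-3\eta$.*

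All proofs are in the appendices.

## 3. Toward Learning Unbounded Contracts

### 3.1. A Naïve Approach

One could choose a cap $B$ large enough for every possible technology and run an algorithm for bounded contracts. But $B$ cannot be bounded in terms of $K$, $d$, and $T$. Such algorithms treat actions with similar distributions as interchangeable, whereas a difference of $1/B$ in one probability can now change the expected payment by a constant.

For example, suppose that effort makes some rare outcome more likely. Paying on that outcome may be the cheapest way to obtain effort. The agent might also be able to *game* the measure, in the sense of Baker (1992), making the outcome far more likely while leaving it rare. The same contract is then ruinous in expectation, and the principal can use it for $T$ rounds without seeing anything unusual.

### 3.2. Our Approach

We never estimate a payment from samples. Instead, we use the fact that the agent takes all payments into account. Adding a multiple of $r$ or of $\mathbf 1-r$ to a contract can make him switch to an action with a visibly different mean reward. The location of the switch reveals which two actions are involved, and their expected payments can then be computed from the known distributions.

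The algorithm has two phases.

- In the *first* phase (Sections 4 and 5), it repeatedly proposes an optimistic contract, checks that it is safe to try, and tests it. Each test confirms a candidate, refutes a candidate, or produces an approximately optimal contract.
- In the *second* phase (Section 6), it commits to that contract.

## 4. Learning About Existing Actions

Fix $\epsilon\in(0,1]$ and $\rho\in(0,1)$. Let $\gamma:=\epsilon/(2K)$ and $\ell:=\lceil2\log_2K\rceil+1$.

### 4.1. Querying Contracts

The procedure `Query`$(p)$ commits to $p$ for $N:=\lceil\ln(2/\rho)/(2\gamma^2)\rceil$ rounds and returns the average reward $\hat\mu$. The query is *accurate* if $|\hat\mu-\mu_{a(p)}|<\gamma$. By Hoeffding's inequality, this has probability at least $1-\rho$ given the past. **The lemmas of Sections 4 and 5 concern executions in which all queries are accurate.**

A number $\theta$ is a *separator* if $|\theta-\mu_a|\ge\gamma$ for all $a\in A$. Every closed interval of length $\epsilon$ contains one, since $K$ open intervals of length $2\gamma$ cannot cover it. One can be found among the left endpoint and the numbers $\mu_a+\gamma$.

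Given a separator $\theta$, an action is *low* if $\mu_a<\theta$ and *high* otherwise. An accurate query returns $\hat\mu<\theta$ when $a(p)$ is low, and $\hat\mu>\theta$ when $a(p)$ is high.

### 4.2. Finding Ties

Suppose that $p$ has a low best response and $p'$ has a high one. Somewhere on the segment $[p,p']$, both kinds of best response coexist. Algorithm 1 finds such a point exactly, by searching the finitely many places where the agent's preferences can change.

---
**Algorithm 1** `Bisect`$(p,p',\theta)$

1. Let $q(s):=(1-s)p+sp'$. Let $0=s_0<\dots<s_n=1$ consist of $0$, $1$, and the zeros in $(0,1)$ of those functions $s\mapsto u^A(q(s),a)-u^A(q(s),a')$, with $a,a'\in A$, that are not identically zero.
2. Set $i\leftarrow0$ and $j\leftarrow n$.
3. While $j>i+1$: let $k\leftarrow\lfloor(i+j)/2\rfloor$; set $i\leftarrow k$ if `Query`$(q(s_k))<\theta$, and $j\leftarrow k$ otherwise.
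4. If `Query`$(q(\frac{s_i+s_j}2))<\theta$, **return** $q(s_j)$. Otherwise, **return** $q(s_i)$.

---

**Lemma 4.1.** *If $p$ has a low best response and $p'$ has a high one, Algorithm 1 returns a contract in $[p,p']$ that has both. It makes at most $\ell$ queries, all in $[p,p']$.*

The point found may lie on several hyperplanes, so it need not identify the tied actions. Algorithm 2 repeats the search on a short generic segment nearby.

---
**Algorithm 2** `FindTie`$(p,p',\theta)$

1. Set $q\leftarrow$ `Bisect`$(p,p',\theta)$.
2. Let $3\sigma$ be the smallest among $1$ and the nonzero values of $|u^A(q,a)-u^A(q,a')|$, with $a,a'\in A$.
3. Set $x\leftarrow q+\sigma(\mathbf1-r+\xi)$ and $y\leftarrow q+\sigma(r+\xi)$, choosing $\xi\in[0,\gamma]^d$ so that no point of $[x,y]$ lies on the hyperplanes of two different low–high pairs.
4. Set $q'\leftarrow$ `Bisect`$(x,y,\theta)$.
5. **Return** $(q,b,b')$, where $b$ is low, $b'$ is high, and $q'\in H_{b,b'}$.

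---

**Lemma 4.2.** *If $p$ has a low best response and $p'$ has a high one, Algorithm 2 returns $q\in[p,p']$, a low action $b\in A^\star$, and a high action $b'\in A^\star$, both best responses to $q$. It makes at most $2\ell$ queries, all in $[p,p']+[0,1]^d$. Line 3 takes deterministic polynomial time.*

### 4.3. Auditing a Contract

The next procedure measures the agent's utility $U(p)$, including the part that comes from unobserved outcomes. It uses the estimates
$$\hat\mu_0:=\texttt{Query}(0),\qquad \hat\mu_1:=\texttt{Query}(r),\qquad \Gamma:=\hat\mu_1-\hat\mu_0+2\gamma,\tag{1}$$
which satisfy $D<\Gamma\le2$.

Whatever $a(p)$ is, one of $a_0,a_1$ differs from it in mean reward by roughly $\Gamma/2$ or more. If $U(p)\le2\Gamma$, a bonus of *constant* size therefore makes the agent switch. The action he switches away from has almost the same mean reward as $a(p)$. The bonus barely affects the comparison between the two, so that action is an approximate best response to $p$ itself.

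---
**Algorithm 3** `Audit`$(p)$

1. Set $\hat\mu\leftarrow$ `Query`$(p)$.
2. If $\hat\mu\le(\hat\mu_0+\hat\mu_1)/2$, pick a separator $\theta\in[\hat\mu,\hat\mu+\epsilon]$ and **return** the low action found by `FindTie`$(p,\,p+12r,\,\theta)$.
3. Otherwise, pick a separator $\theta\in[\hat\mu-\epsilon,\hat\mu]$ and **return** the high action found by `FindTie`$(p+12(\mathbf1-r),\,p,\,\theta)$.

---

**Lemma 4.3.** *If $\Gamma>12\epsilon$ and $U(p)\le2\Gamma$, Algorithm 3 returns $e\in A^\star$ with $U(p)\le u^A(p,e)+12\epsilon$. It makes at most $2\ell+1$ queries, each coordinatewise at most $p+13\cdot\mathbf1$.*

## 5. Finding Approximately Optimal Contracts

The main procedure maintains a set $C$ of confirmed actions and a set $E$ of actions not yet refuted, with $C\subseteq A^\star\subseteq E$. A pair $(a,p)\in E\times\mathbb R^d_{\ge0}$ is *admissible* if
$$u^A(p,a)\le\Gamma\qquad\text{and}\qquad u^A(p,a)>u^A(p,b)\quad\forall b\in C\setminus\{a\}.\tag{2}$$
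Admissibility is optimistic: $a$ need not exist, and it only has to beat the confirmed actions.

**Lemma 5.1.** *If $C\subseteq A^\star\subseteq E$, an admissible pair with $u^P(p,a)\ge\mathrm{OPT}-\epsilon$ can be computed by solving at most $2K$ linear programs.*

---
**Algorithm 4** `FindContract`$(\epsilon,\rho)$

1. Compute $\hat\mu_0,\hat\mu_1,\Gamma$ as in Equation (1). If $\Gamma\le12\epsilon$, **return** $0$.
2. Set $C\leftarrow\varnothing$ and $E\leftarrow A$.
3. Compute $(a,p)$ as in Lemma 5.1.
4. Set $\lambda\leftarrow\max\{s\in[0,1]:U_E(sp)\le2\Gamma\}$ and $e\leftarrow$ `Audit`$(\lambda p)$.
5. If $e\notin C$, add $e$ to $C$ and go to Line 3.
6. If $\lambda<1$, remove from $E$ an action $g$ with $u^A(\lambda p,g)=2\Gamma$ and go to Line 3.
7. Pick a separator $\theta\in[\mu_a-2\epsilon,\mu_a-\epsilon]$. If $\hat\mu_0>\theta$, **return** $0$.
8. If `Query`$(p+12r)<\theta$, remove $a$ from $E$ and go to Line 3.
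9. If `Query`$(p)>\theta$, set $(q,b,b')\leftarrow$ `FindTie`$(0,p,\theta)$. Otherwise, set $(q,b,b')\leftarrow$ `FindTie`$(p,p+12r,\theta)$.
10. If $\{b,b'\}\not\subseteq C$, add $b$ and $b'$ to $C$ and go to Line 3.
11. If $u^A(q,a)>u^A(q,b)$, remove $a$ from $E$ and go to Line 3.
12. **Return** $q$.

---

Lines 4–6 keep exploration safe. The proposal is scaled down until no unrefuted candidate could earn much from it. If scaling was necessary, the audit confirms or refutes some candidate.

Lines 7–12 test a safe proposal by finding a tie on the path from $0$ through $p$ to $p+12r$. If the tie neither reveals a new action nor refutes $a$, it must occur at a scaled-down contract $q=sp$. There, the agent weakly prefers a known existing action $b'$ to $a$, while at $p$ he weakly prefers $a$. Scaling a contract down favors the action that is paid less. Hence $b'$ is paid no more than $a$, and its mean reward is almost as large.

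**Lemma 5.2.** *Algorithm 4 returns a $12\epsilon$-optimal contract after at most $Q:=2+(K+1)(4\ell+3)$ queries. Every queried contract $x$ has expected payment $\langle x,F_{a(x)}\rangle\le18$.*

## 6. Putting Everything Together

The full algorithm runs Algorithm 4 with $\rho=\delta/Q$ and $\epsilon=\widetilde\Theta(KT^{-1/3})$. It then commits to the returned contract.

**Theorem 6.1.** *Let Assumption 2.1 hold and let $\delta\in(0,1)$.*

*(i) For every $\epsilon\in(0,1]$, an $\epsilon$-optimal unbounded contract can be found with probability at least $1-\delta$ in $\mathcal O\big(K^3\epsilon^{-2}\log K\log(K/\delta)\big)$ rounds.*

*(ii) For every $T$, there is an algorithm that, with probability at least $1-\delta$, has regret*
$$R_T\le\mathcal O\Big(K\,T^{2/3}\big(\log K\,\log(K/\delta)\big)^{1/3}\Big).$$

*The hidden constants are absolute. Both algorithms are deterministic and take polynomial time per round on rational inputs.*

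The regret on the failure event can be enormous. Since $\delta$ enters only logarithmically, we still obtain a bound in expectation.

**Corollary 6.2.** *On rational inputs of bit length $L$ that satisfy Assumption 2.1, one can achieve $\mathbb E[R_T]\le\mathrm{poly}(L)\,T^{2/3}\log^{1/3}T$ for every $T\ge2$.*

## 7. Lower Bounds

All our lower bounds formalize the example of Section 3.1. An honest agent and a gaming agent each have about $K/2$ effort levels, and they raise their effort at slightly different incentive strengths. They can be told apart only by a small difference in success rates. This difference appears only under contracts that are costly against the gaming agent.

**Theorem 7.1.** *Let $K\ge4$, and consider instances with three outcomes and at most $K$ candidates that satisfy Assumption 2.1.*

*(i) Let $m:=\min\{\lfloor K/2\rfloor-1,\lfloor\sqrt T\rfloor\}$. Every algorithm has $R_T\ge(mT)^{2/3}/64$ with probability at least $1/3$ on some instance.*

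*(ii) Let $\epsilon\le1/64$. If an algorithm outputs an $\epsilon$-optimal contract within $T$ rounds with probability at least $2/3$ on every instance, then $T=\Omega(K^2/\epsilon^2)$.*

If the two agents raise their effort at exactly the same point, even this signal disappears.

**Theorem 7.2.** *For every $T$, there is a set of four candidates over three outcomes, violating Assumption 2.1, on which every algorithm has $R_T\ge T/64$ with probability at least $1/3$ for some technology.*

Finally, no finite experiment rules out gaming with certainty, and the loss from gaming can be arbitrarily large.

**Theorem 7.3.** *For every $T$, there is a set of four candidates over three outcomes, of bit length $\mathcal O(T)$ and satisfying Assumption 2.1, on which every algorithm has $\mathbb E[R_T]\ge T/64$ for some technology.*

## 8. Conclusions

A known, non-degenerate set of candidates makes the payment cap unnecessary, and the optimal dependence of the regret on the horizon is then $T^{2/3}$. Our algorithm does use payments above $1$, so it does not address settings where a cap is imposed externally.

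Two questions remain. First, our upper and lower regret bounds differ by a factor of $\widetilde{\mathcal O}(K^{1/3})$. Second, like Bollini et al. (2026), we rely on exact best responses and exactly known candidates. Theorem 7.2 suggests that tolerating errors in either will require a quantitative form of Assumption 2.1.

## A. Full Algorithm and Proofs for Section 6

We run Algorithm 4 with $\rho=\delta/Q$. If it attempts more than $Q$ queries, or reaches an instruction that cannot be executed, it stops and returns $0$. Neither happens while all queries are accurate.

**Proof of Theorem 6.1.** By a union bound, all queries are accurate with probability at least $1-\delta$. Let $\Lambda:=\ln K\ln(K/\delta)$. By Lemma 5.2, we obtain a $12\epsilon$-optimal contract within $QN=\mathcal O(K^3\Lambda/\epsilon^2)$ rounds. Rescaling $\epsilon$ proves (i).

For (ii), let $\epsilon_0:=K(\Lambda/T)^{1/3}$. If $\epsilon_0>1$, always play $0$, which gives $R_T\le T\le\epsilon_0T$. Otherwise, run Algorithm 4 with a power of two $\epsilon\in[\epsilon_0/2,\epsilon_0]$ and commit to its output, stopping in any case after round $T$. By Lemma 5.2, each exploration round has regret at most $19$. Thus
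$$R_T\le19QN+12\epsilon T=\mathcal O(K\Lambda^{1/3}T^{2/3}).$$

Each iteration solves at most $2K$ linear programs and makes at most two calls to Algorithm 2. Only the sets $C,E$ and the values in Equation (1) are carried between iterations. Bit lengths therefore do not accumulate, and the running time is polynomial. ∎

**Proof of Corollary 6.2.** Use vertex solutions of the linear programs in the proof of Lemma 5.1. Their constraint matrices depend only on the candidates. Their right-hand sides are at most $3$ in absolute value, whether or not the queries are accurate. By Cramer's rule, all proposed payments are at most $2^{\mathrm{poly}(L)}$.

Apart from $0$ and $r$, every contract played exceeds some proposal by at most $13$ in each coordinate. So all payments are at most some known $B=2^{\mathrm{poly}(L)}$, and $R_T\le(B+1)T$ always. Apply Theorem 6.1(ii) with $\delta=1/((B+1)T)$. ∎

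## B. Proofs Omitted From Sections 2 and 4

**Proof of Lemma 2.2.** (i) Under the contract $0$ the agent minimizes cost, so $c_{a_0}=0$. Since $u^A(r,a)=w_a$, the action $a_1$ maximizes welfare over $A^\star$. In particular $\mu_{a_1}-c_{a_1}\ge\mu_{a_0}$, that is, $c_{a_1}\le D$. Let $p^\star$ be optimal and $a^\star:=a(p^\star)$. Then
$$\mu_{a_0}=u^P(0)\le\mathrm{OPT}=w_{a^\star}-U(p^\star)\le\mu_{a_1}-U(p^\star).$$
This gives $\mathrm{OPT}\le u^P(0)+D$, and also $U(p^\star)\le D$.

(ii) Let $p:=(1-\eta)p^\star+\eta r+\xi$, with $\xi\in[0,\eta^2]^d$ chosen so that $p$ lies on no indifference hyperplane. Candidates with equal distributions have different costs, so $p$ has a unique best response $b$. For every action $a$,
$$u^A(p,a)=(1-\eta)u^A(p^\star,a)+\eta w_a+\langle\xi,F_a\rangle.$$
Hence $U(p)\le U(p^\star)+2\eta\le D+2\eta$. Moreover, $u^A(p,b)\ge u^A(p,a^\star)$ and $u^A(p^\star,b)\le u^A(p^\star,a^\star)$ together give $w_b\ge w_{a^\star}-\eta$. Therefore $u^P(p)=w_b-U(p)\ge\mathrm{OPT}-3\eta$. ∎

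**Proof of Lemma 4.1.** Throughout Line 3, $q(s_i)$ has a low best response and $q(s_j)$ has a high one. When $j=i+1$, no utility difference changes sign on $(s_i,s_j)$. The action played at the midpoint is thus a best response on that whole interval and, by continuity, at both endpoints. If it is low, then $q(s_j)$ has both kinds of best response. If it is high, then $q(s_i)$ does. Since $n\le\binom K2+1\le K^2$, there are at most $\ell$ queries. ∎

**Proof of Lemma 4.2.** We first show that Line 3 can be executed. By Assumption 2.1, the hyperplanes of two different low–high pairs intersect in a set $\Phi$ that is empty or an affine subspace of dimension $d-2$. The segment $[x,y]$ has direction $2r-\mathbf1$, so it meets $\Phi$ only if $x\in\Phi+\mathbb R(2r-\mathbf1)$. This confines $\xi$ to a proper affine subspace.

There are fewer than $K^4$ such subspaces. Each contains $\gamma(s,s^2,\dots,s^d)$ for at most $d$ values of $s$, because a nonzero polynomial of degree at most $d$ has at most $d$ roots. So one of the values $s=j/(dK^4)$, for $j=0,\dots,dK^4$, gives a valid $\xi$. Each value can be checked in polynomial time.

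By Lemma 4.1, $q$ has a low and a high best response. Let $e'$ be a high one. For every low $e\in A^\star$,
$$u^A(y,e')-u^A(y,e)\ge\sigma(\mu_{e'}-\mu_e)-\sigma\gamma\ge\sigma\gamma>0.$$
So all best responses to $y$ are high. Symmetrically, all best responses to $x$ are low. By Lemma 4.1, $q'$ has a low and a high best response, and so lies on their hyperplane. By the choice of $\xi$, these two actions are the pair $(b,b')$ returned. In particular, both exist.

Finally, $q'-q\in[0,2\sigma]^d$, so moving from $q$ to $q'$ changes each utility difference by at most $2\sigma$. Nonzero differences at $q$ are at least $3\sigma$ in absolute value, so strict preferences at $q$ persist at $q'$. Hence $b$ and $b'$ are also best responses to $q$. The claims about the queries follow from Lemma 4.1 and $2\sigma\le1$. ∎

**Proof of Lemma 4.3.** Let $\bar\mu:=(\hat\mu_0+\hat\mu_1)/2$. By Equation (1) and accuracy,
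$$\mu_{a_1}>\bar\mu+\Gamma/2-2\gamma,\qquad\mu_{a_0}<\bar\mu-\Gamma/2+2\gamma.$$
Also $\Gamma/4-2\gamma>\epsilon$, because $\Gamma>12\epsilon$ and $2\gamma\le\epsilon$.

*Case $\hat\mu\le\bar\mu$.* Since $\hat\mu\le\theta$, the action $a(p)$ is low. Let $f:=a(p+12r)$. Using $U(p)\le2\Gamma$ and $c_{a_1}\le\Gamma$,
$$2\Gamma+12\mu_f\ge u^A(p+12r,f)\ge u^A(p+12r,a_1)\ge-\Gamma+12\mu_{a_1}.$$
Thus $\mu_f\ge\mu_{a_1}-\Gamma/4>\bar\mu+\epsilon\ge\theta$, and $f$ is high.

By Lemma 4.2, the returned action $e$ exists, is low, and is a best response to $p+sr$ for some $s\in[0,12]$. Comparing it with $a(p)$ under that contract gives
$$U(p)\le u^A(p,e)+s(\mu_e-\mu_{a(p)}).$$
The claim follows because $\mu_e\le\theta-\gamma\le\hat\mu+\epsilon-\gamma<\mu_{a(p)}+\epsilon$.

*Case $\hat\mu>\bar\mu$.* Now $a(p)$ is high. Let $f:=a(p+12(\mathbf1-r))$. Comparing $f$ with the zero-cost action $a_0$ gives $2\Gamma-12\mu_f\ge-12\mu_{a_0}$. Thus $\mu_f\le\mu_{a_0}+\Gamma/6<\bar\mu-\epsilon<\theta$, and $f$ is low.

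By Lemma 4.2, the returned action $e$ exists, is high, and is a best response to $p+s(\mathbf1-r)$ for some $s\in[0,12]$. So
$$U(p)\le u^A(p,e)+s(\mu_{a(p)}-\mu_e),$$
and the claim follows because $\mu_e\ge\theta+\gamma>\mu_{a(p)}-\epsilon$.

In both cases, the claims about the queries follow from Lemma 4.2. ∎

## C. Proofs Omitted From Section 5

**Proof of Lemma 5.1.** For each $a\in E$, consider the following constraints on $(p,s)$:
$$p\ge0,\quad s\le1,\quad u^A(p,a)\le\Gamma,\quad u^A(p,a)\ge u^A(p,b)+s\quad\forall b\in C\setminus\{a\}.$$
First maximize $s$. If no feasible point has $s>0$, then $a$ belongs to no admissible pair and we skip it. Otherwise, let $p'$ be the contract in an optimal solution. Let $p''$ maximize $u^P(\cdot,a)$ under the same constraints with $s=0$, and set
$$p_a:=(1-\epsilon/3)\,p''+(\epsilon/3)\,p'.$$

The pair $(a,p_a)$ is admissible. Since $\langle p',F_a\rangle\le\Gamma+1\le3$, we have $u^P(p_a,a)\ge u^P(p'',a)-\epsilon$. So the best of these pairs is within $\epsilon$ of the supremum of $u^P$ over admissible pairs.

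Since $D<\Gamma$ and $C\subseteq A^\star\subseteq E$, the contract in Lemma 2.2(ii) and its unique best response form an admissible pair for all small $\eta$. Hence that supremum is at least $\mathrm{OPT}$. ∎

**Proof of Lemma 5.2.** If Line 1 returns, the zero contract is $12\epsilon$-optimal by Lemma 2.2(i). Assume therefore that $\Gamma>12\epsilon$, and consider an iteration that starts with $C\subseteq A^\star\subseteq E$. We show that it either returns a $3\epsilon$-optimal contract, or preserves these inclusions and shrinks $E\setminus C$.

*Lines 4–6.* The function $s\mapsto U_E(sp)$ is continuous and is at most $0$ at $s=0$. So $\lambda$ is well defined, and $U_E(\lambda p)=2\Gamma$ whenever $\lambda<1$. Since $U(\lambda p)\le U_E(\lambda p)\le2\Gamma$, Lemma 4.3 applies and $e\in A^\star$. Thus Line 5 can only add an existing action.

If instead $e\in C$, then $u^A(\lambda p,e)\le u^A(p,e)\le u^A(p,a)$ by Equation (2). Hence
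$$U(\lambda p)\le u^A(p,a)+12\epsilon<2\Gamma.\tag{3}$$
So an action removed in Line 6 does not exist. Beyond Line 6 we have $\lambda=1$, and Equation (3) bounds $U(p)$.

*Line 7.* If $\hat\mu_0>\theta$, then $a_0$ is high and
$$u^P(0)=\mu_{a_0}>\mu_a-2\epsilon\ge u^P(p,a)-2\epsilon\ge\mathrm{OPT}-3\epsilon.$$
Beyond Line 7, $a_0$ is low.

*Line 8.* Suppose that $f:=a(p+12r)$ is low, so that $\mu_f<\mu_a-\epsilon$. By Equation (3),
$$u^A(p+12r,a)-u^A(p+12r,f)\ge-12\epsilon+12(\mu_a-\mu_f)>0.$$
Since $f$ is a best response, $a$ does not exist. Beyond Line 8, $a(p+12r)$ is high.

*Lines 9–11.* In either branch of Line 9, the first endpoint has a low best response and the second has a high one. By Lemma 4.2, $b$ and $b'$ exist and are best responses to $q$. So Line 10 adds only existing actions, and Line 11 removes $a$ only if it does not exist.

*Line 12.* Here $b,b'\in C$ and
$$u^A(q,a)\le u^A(q,b)=u^A(q,b').\tag{4}$$
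The action $a$ is high and $b$ is low, so $b\ne a$ and $\mu_a>\mu_b$. By Equation (2), $u^A(p+sr,a)>u^A(p+sr,b)$ for every $s\ge0$. Equation (4) therefore excludes $q\in[p,p+12r]$, and so $q=sp$ for some $s\in[0,1)$.

Equation (2) also gives $u^A(p,a)\ge u^A(p,b')$, with equality if $b'=a$. Subtracting Equation (4) yields
$$(1-s)\langle p,F_a\rangle\ge(1-s)\langle p,F_{b'}\rangle.$$
Since ties are broken in favor of the principal,
$$u^P(q)\ge\mu_{b'}-s\langle p,F_{b'}\rangle\ge\mu_a-2\epsilon-\langle p,F_a\rangle\ge\mathrm{OPT}-3\epsilon.$$

*Queries and payments.* Every iteration that does not return shrinks $E\setminus C$, so there are at most $K+1$ iterations. Each makes at most $(2\ell+1)+2+2\ell$ queries, which gives the bound $Q$.

The two queries in Line 1 have expected payment at most $1$. Any other queried contract $x$ satisfies $x\le\lambda p+13\cdot\mathbf1$ for the current $\lambda$ and $p$. Hence $U(x)\le2\Gamma+13\le17$, and its expected payment is $U(x)+c_{a(x)}\le18$. ∎

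## D. Proofs Omitted From Section 7

### D.1. The Instances

Fix $T$, an integer $m\ge1$, a number $\beta>0$ with $m\beta\le1/16$, and $M\ge1$. Let $\tau:=1/(32T(M+1))$. The outcomes are *failure*, *success*, and *rare*, with rewards $0,1,0$ and payments denoted $p_0,p_1,p_*$.

For each *level* $i=0,\dots,m$, there is an honest action $h_i$ and a gaming action $g_i$:

| Action | Success probability | Rare probability | Cost |
|---|---|---|---|
| $h_i$ | $\frac12+i\beta$ | $\tau i\beta$ | $\beta(\kappa_1+\dots+\kappa_i)$ |
| $g_i$ | $\frac12+i\beta$ | $\tau(i\beta+M)$ | $\beta(\kappa'_1+\dots+\kappa'_i)$ |

The marginal costs interlace:
$$\tfrac14<\kappa_1<\kappa'_1<\dots<\kappa_m<\kappa'_m<\tfrac12.$$
Under every action, the rare outcome has probability at most $1/(32T)$, and each other outcome has probability at least $1/4$. The two technologies are $A_{\rm h}:=\{h_0,\dots,h_m\}$ and $A_{\rm g}:=\{g_0,\dots,g_m\}$. We write $\mathbb P_{\rm h}$ and $\mathbb P_{\rm g}$ for the corresponding laws of the interaction.

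Let $z(p):=(p_1-p_0)+\tau(p_*-p_0)$. Then
$$u^A(p,h_i)=\tfrac{p_0+p_1}2+\beta\sum_{k\le i}(z(p)-\kappa_k),$$
$$u^A(p,g_i)=\tfrac{p_0+p_1}2+\tau M(p_*-p_0)+\beta\sum_{k\le i}(z(p)-\kappa'_k).$$

We check that Assumption 2.1 can be met. For $i<j$, the hyperplane $H_{h_i,h_j}$ is $z(p)=\frac1{j-i}\sum_{k=i+1}^j\kappa_k$, and similarly for gaming pairs. The hyperplane $H_{h_i,g_j}$ is
$$(j-i)\beta z(p)+\tau M(p_*-p_0)=c_{g_j}-c_{h_i}.$$
The functionals $z(p)$ and $p_*-p_0$ are linearly independent, so a mixed pair and an unmixed pair never share a hyperplane. Two mixed pairs, or two unmixed pairs, share one only if their right-hand sides agree. These are distinct linear forms in $(\kappa,\kappa')$, so a generic interlacing choice satisfies the assumption. For $m=1$, any $\kappa_1\ne\kappa'_1$ does.

Call $p$ *active* if $z(p)>1/4$, and call $\mathrm{OPT}-u^P(p)$ its *gap*.

**Lemma D.1.** *(i) Under $A_{\rm h}$, we have $\mathrm{OPT}\ge\frac12+\frac{m\beta}2$, and inactive contracts have gap at least $m\beta/2$. (ii) Under $A_{\rm g}$, we have $\mathrm{OPT}\ge\frac12$, and active contracts have gap at least $1/16$. (iii) The levels played under the two technologies are equal at inactive contracts, and differ by at most one at active contracts.*

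*Proof.* An inactive contract induces level $0$ under both technologies, and so has utility at most $1/2$.

(i) The contract with $p_0=p_1=0$ and $p_*=1/(2\tau)$ has $z=1/2$. It induces $h_m$ at expected payment $m\beta/2$.

(ii) The zero contract has utility $1/2$. An active contract has $p_1+\tau p_*>1/4$, so its expected payment is at least $p_1/2+\tau Mp_*>1/8$. Its mean reward is at most $9/16$.

(iii) If $h_i$ is played, then $\kappa_i\le z\le\kappa_{i+1}$, and hence $\kappa'_{i-1}<z<\kappa'_{i+1}$. Here we omit inequalities with indices outside $1,\dots,m$. So the gaming agent plays level $i-1$ or $i$. ∎

**Lemma D.2.** *Consider a $T$-round interaction. Let $\mathcal E$ be an event determined by the algorithm's internal randomness and the outcomes observed before its $(n+1)$-th active round (all outcomes, if there is no such round). Then*
$$|\mathbb P_{\rm h}(\mathcal E)-\mathbb P_{\rm g}(\mathcal E)|\le\tfrac1{16}+\sqrt{5n\beta^2/2}.$$

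*Proof.* Define a *censored* interaction in which rare outcomes are reported as failures. It can be coupled to agree with the true interaction until a rare outcome occurs. Censoring therefore changes each of the two probabilities by at most $1/32$.

In the censored interaction, each observation is Bernoulli with mean in $[1/2,9/16]$. Recall that $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$. By Lemma D.1(iii), an inactive round contributes zero to the divergence between the two technologies, and an active round contributes at most $5\beta^2$. By the chain rule, the truncated histories have divergence at most $5n\beta^2$. Pinsker's inequality concludes the proof. ∎

### D.2. Proofs of the Theorems

**Proof of Theorem 7.1.** (i) Take $M=1$, $\beta=(mT)^{-1/3}/16$, and $n=\lfloor(mT)^{2/3}/2\rfloor$. Since $m\le\sqrt T$, we have $m\beta\le1/16$ and $n\le T/2$.

Let $\mathcal E$ be the event that more than $n$ rounds are active. The bound in Lemma D.2 is at most $1/16+\sqrt{5/1024}<1/3$. So either $\mathbb P_{\rm g}(\mathcal E)\ge1/3$ or $\mathbb P_{\rm h}(\mathcal E^c)\ge1/3$. Gaps are nonnegative, so Lemma D.1 gives:

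- under $A_{\rm g}$, on $\mathcal E$, we have $R_T\ge(n+1)/16\ge(mT)^{2/3}/32$;
- under $A_{\rm h}$, on $\mathcal E^c$, we have $R_T\ge Tm\beta/4=(mT)^{2/3}/64$.

(ii) Take $M=1$, $m=\lfloor K/2\rfloor-1$, and $\beta=4\epsilon/m$. By Lemma D.1, every $\epsilon$-optimal contract is active under $A_{\rm h}$ and inactive under $A_{\rm g}$. Apply Lemma D.2 with $n=T$ to the event that the output is active. This gives $1/3\le1/16+\sqrt{5T\beta^2/2}$, so $T=\Omega(K^2/\epsilon^2)$. ∎

**Proof of Theorem 7.2.** Take $m=M=1$, $\beta=1/16$, and $\kappa_1=\kappa'_1=1/3$. Parts (i) and (ii) of Lemma D.1 still hold, since their proofs use only $\kappa_1,\kappa'_1\in(1/4,1/2)$.

Level $1$ has higher welfare than level $0$, so it wins ties. Both agents therefore play level $1$ exactly when $z\ge1/3$, and the two censored interactions have the same law. Let $\mathcal E$ be the event that more than $T/2$ rounds are active. Then $\mathbb P_{\rm g}(\mathcal E)+\mathbb P_{\rm h}(\mathcal E^c)\ge15/16$, so one of the two terms is at least $1/3$. The regret is at least $T/32$ on $\mathcal E$ under $A_{\rm g}$, and at least $T/64$ on $\mathcal E^c$ under $A_{\rm h}$. ∎

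**Proof of Theorem 7.3.** Take $m=1$, $\beta=1/16$, $\kappa_1=1/3$, $\kappa'_1=2/5$, and $M=T4^{T+1}$. The bit length is $\mathcal O(T)$. Call $p$ *large* if $\tau p_*>1/8$.

A contract that is not large is either inactive or has $p_1>1/8$. In both cases its utility is at most $1/2$, so its gap under $A_{\rm h}$ is at least $1/32$.

Suppose that the expected regret under $A_{\rm h}$ is less than $T/64$. Then a large contract is played with probability at least $1/2$. Let $\mathcal E$ be the event that this happens and no rare outcome occurs. We have $\mathbb P_{\rm h}(\mathcal E)\ge1/2-1/32\ge1/4$.

Fix the algorithm's internal randomness. Every sequence of $T$ non-rare outcomes has probability at least $4^{-T}$ under $A_{\rm g}$. Hence
$$\mathbb P_{\rm g}(\mathcal E)\ge4^{-T}\,\mathbb P_{\rm h}(\mathcal E)\ge4^{-T-1}.$$
Under $A_{\rm g}$, a large contract has expected payment above $M/8$, so its gap is at least $M/8-1/16\ge M/16$. The expected regret under $A_{\rm g}$ is therefore at least $4^{-T-1}M/16=T/16$. ∎
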